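\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\allowdisplaybreaks[4]
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\bH}{{\bf H}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bP}{{\bf P}}
\newcommand{\cP}{{\cal P}}
\newcommand{\err}{{\rm err}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\proofof}[1]{\par\vspace{3mm}{\bf Proof of #1}\par\vspace{1mm}\noindent}

\begin{document}

\title{The worst-case uniform error of Singular Spectrum Analysis for long undamped signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
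\maketitle

\begin{abstract}
Singular Spectrum Analysis (SSA) estimates a signal of finite rank by truncating the Singular Value Decomposition of a Hankel matrix. We bound the largest error of this estimate for an arbitrary noise. We assume that the characteristic roots of the signal lie on the unit circle, that both sides of the matrix are proportional to the series length $N$, and that $\rho\leq\rho_0<1$, where $\rho$ is the spectral norm of the noise matrix divided by the smallest retained singular value. For every finite sum of harmonics the bound is attained, up to a constant factor, as $N\to\infty$. For the constant signal the worst error at a given $\rho$ has the exact order $N^{(2/\pi)\arcsin\rho}-1$. Thus the signal subspaces converge as soon as $\rho\to0$, whereas the size of $\rho$ alone guarantees uniform reconstruction of this signal only if $\rho\ln N\to0$. If the noise has bounded mean square, then under the same assumptions SSA converges uniformly if and only if the noise has no spectral line at the frequencies of the signal.
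\end{abstract}

\section{Introduction}

Singular Spectrum Analysis (SSA) grew out of work in dynamical systems \cite{BK86}, signal processing \cite{Cadzow88} and climatology \cite{VYG92}; a systematic account is given in \cite{GNZ01}. Its basic task is to extract a signal $\mathrm F_N=(x_0,\ldots,x_{N-1})$ from the sum $\mathrm F_N+\delta\mathrm E_N$, where $\mathrm E_N=(e_0,\ldots,e_{N-1})$ is a noise. Both series are real. The signal obeys a Linear Recurrent Formula (LRF) of order $d$, and the noise may be of any nature.

The method runs as follows. Take $L+K=N+1$ and form the $L\times K$ trajectory matrices $\bH=\{x_{i+j}\}$ and $\bE=\{e_{i+j}\}$. Let $\widetilde\bH$ be the sum of the $d$ leading terms of the Singular Value Decomposition (SVD) of $\bH+\delta\bE$, and let $\widetilde x_n$ be the average of its entries over the antidiagonal $i+j=n$. We study the uniform error
\[
\err_N=\max_{0\leq n<N}|\widetilde x_n-x_n|.
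\]

Nekrutkin \cite{Nek10} analysed this scheme for fixed $\delta$ and $N\to\infty$. He obtained general bounds for $\|\widetilde\bP-\bP\|$, where $\bP$ and $\widetilde\bP$ are the orthogonal projectors onto the column spaces of $\bH$ and $\widetilde\bH$, and showed that they control the errors of LRF estimation and of ESPRIT. The reconstruction error was not covered. In \cite[\S5.3]{Nek10} he doubted that bounds of comparable generality hold for $\err_N$, and gave an exponentially growing signal for which the projectors converge while $\err_N\not\to0$.

Later results on uniform reconstruction treat particular pairs of series, such as a discretized exponential \cite{IN17} or a linear function \cite{ZN22} perturbed by a harmonic. A comparison of noise models, based partly on simulation, is given in \cite{Gol10}. For an arbitrary noise, bounds are available in Euclidean norms (see, for example, \cite[\S5.2]{FG26}). The general entrywise perturbation theory of singular vectors \cite{FWZ18,CTP19} involves absolute row sums and related norms of the noise matrix, and makes no use of the Hankel structure.

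Our aim is to find the general upper bound for $\err_N$ and to show that it cannot be improved. Throughout the paper $\min(L,K)\geq\alpha N$ for a fixed $\alpha\in(0,1/2]$. The signals are {\it undamped}: their characteristic roots lie on the unit circle (in the upper bound, within $O(1/N)$ of it). This class contains polynomials, harmonics, and their sums and products. The main parameter is the noise-to-signal ratio
\begin{gather}
\label{eq:rho}
\rho=\frac{|\delta|\,\|\bE\|}{\sigma_d(\bH+\delta\bE)}\,,
\end{gather}
where $\|\cdot\|$ is the spectral norm and $\sigma_d$ is the $d$th singular value. We always assume that $\rho\leq\rho_0$ for a fixed $\rho_0<1$. The simplest signal already shows the character of the results.

\begin{example}
Let $x_n=1$.\\
a) The largest value of $\err_N$ over all noises with ratio at most $\rho$ has the order
\[
N^{(2/\pi)\arcsin\rho}-1,
\]
uniformly in $\rho\in(0,\rho_0]$ and in large $N$. For $\rho=1/2$ this order is $N^{1/3}$.\\
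b) There is an infinite noise series such that, with $\delta=1$, $\|\widetilde\bP-\bP\|\to0$ and $\limsup_N\err_N=\infty$.\\
c) If the noise has bounded mean square and $\delta\neq0$ is small enough, then $\err_N\to0$ if and only if $(e_0+\ldots+e_{N-1})/N\to0$.
\end{example}

We do not use perturbation series. After the columns are reversed, a pair of perturbed singular vectors solves a linear system with Toeplitz blocks. With such a system we associate a scalar analytic function whose modulus measures the high-frequency energy of the solution. Up to a small error, the argument of this function is at most $\arcsin\rho$ in absolute value, and this limits the growth of its modulus. A related power growth is known for polynomials orthogonal on the circle with a weight bounded above and below. Denisov \cite{Den16} proves lower bounds for it and presents Nazarov's upper bounds; the exponents in these bounds do not match.

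The plan of the paper is the following. Section \ref{sect:toep} states the estimate for Toeplitz systems. The general upper bound is Theorem \ref{th:upper} of Section \ref{sect:upper}, and Section \ref{sect:lower} shows that it is precise. Section \ref{sect:long} treats infinite series and gives conditions for the convergence $\err_N\to0$. Appendix 1 contains the proofs, and Appendix 2 contains two auxiliary lemmas.

\section{Toeplitz systems close to the identity}
\label{sect:toep}

Below $\zeta$ runs over the unit circle, and $L^p$ norms refer to the normalized Lebesgue measure on it. For vectors and series, $\|\cdot\|$ is the Euclidean norm; for functions it is the $L^2$ norm. The largest modulus of an entry is denoted by $\|\cdot\|_{\max}$. Positive constants $c$ and $C$ may change from line to line, and $a\asymp a'$ means $c\leq a/a'\leq C$.

Let $n_1,\ldots,n_m\geq n\geq2$. We identify $w\in\mathbb C^{n_1}\oplus\ldots\oplus\mathbb C^{n_m}$ with the $\mathbb C^m$-valued polynomial whose $s$th component is $\sum_{0\leq j<n_s}w_{s,j}\zeta^j$. Let $\nabla w$ be the vector of all differences $w_{s,j+1}-w_{s,j}$, $0\leq j<n_s-1$. The quantity
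\[
T_t(w)=\big\|\min(1,|1-\zeta|/t)\,w\big\|
\]
measures the part of $w$ at frequencies above $t$.

\begin{theorem}
\label{th:toep}
Let $\bG$ be a Hermitian matrix whose $n_s\times n_{s'}$ blocks are all Toeplitz. Assume that $\|\bG-\bI\|\leq\rho\leq\rho_0<1$ and put $\gamma=\pi^{-1}\arcsin\rho$. Then for every $w$ and all $1/n\leq t\leq t'\leq2$
\begin{gather}
\label{eq:toep}
T_{t'}(w)\leq C\,(t/t')^{1/2-\gamma}\Big(T_t(w)+\|\nabla\bG w\|/t\Big),
\end{gather}
where $C$ depends only on $\rho_0$.
\end{theorem}

\begin{remark}
For a slowly varying vector, $T_t$ decreases like $t^{-1/2}$ because of the jumps at the ends of the blocks. By \eqref{eq:toep}, multiplication by $\bG^{-1}$ lowers this exponent by at most $\gamma$.
\end{remark}

\section{Reconstruction errors for Hankel matrices of large size}
\label{sect:upper}

\subsection{Errors in the spectral norm}
Let ${\bf Q}$ be the orthogonal projector onto the column space of $\bH^*$, and denote
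\[
b=\max\big(\|\bP\bE\|,\,\|\bE{\bf Q}\|\big).
\]
Thus $b=0$ exactly when $\bH$ and $\bE$ are biorthogonal in the sense of \cite{Nek10}. If $\rho<1$, then $\sigma_{d+1}(\bH+\delta\bE)\leq|\delta|\|\bE\|<\sigma_d(\bH+\delta\bE)$, so $\widetilde\bH$ is uniquely defined. The next lemma is of a standard kind (cf.\ \cite{Wedin72}) and needs no Hankel structure.

\begin{lemma}
\label{lem:spec}
Let $\bH$ and $\bE$ be complex $L\times K$ matrices with ${\rm rank}\,\bH=d$ and $\rho\leq\rho_0<1$. Then, with $C=C(d,\rho_0)$,
\[
\|\widetilde\bH-\bH\|\leq C|\delta|\,b\quad\mbox{and}\quad
\|\widetilde\bP-\bP\|\leq C|\delta|\,b/\sigma_d(\bH+\delta\bE)\leq C\rho .
\]
\end{lemma}

Since $\widetilde\bH-\bH$ has rank at most $2d$, the lemma gives
\[
|\widetilde x_n-x_n|\leq C|\delta|\,b/\min(n+1,N-n,L,K).
\]
The difficulty therefore lies at the two ends of the series.

\subsection{The general upper bound}
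For $\bE\neq{\bf0}$ denote
\[
\eta=\frac b{\|\bE\|}\,,\qquad R=\frac{N\|\mathrm E_N\|^2}{\|\bE\|^2}\,,\qquad Z=\eta^2R .
\]
The number $\eta\in[0,1]$ measures the departure from biorthogonality, and $R$ is an effective rank of the noise. We have $1\leq R\leq2N$. Indeed, $\|\bE\|$ does not exceed the Frobenius norm of $\bE$, and the first row and the last column of $\bE$ contain the whole series. For $0<\kappa<1$ put
\[
\Phi_\kappa(Z)=
\begin{cases}
Z^{1/4}&\mbox{for }0\leq Z\leq1,\\
1+(Z^\kappa-1)/\kappa&\mbox{for }Z\geq1 .
\end{cases}
\]
This function is nondecreasing in both $Z$ and $\kappa$. Finally, let
\[
\kappa(\rho)=\frac2\pi\,\arcsin\rho .
\]

\begin{theorem}
\label{th:upper}
Fix $d$, $\alpha$, $\tau\geq0$ and $\rho_0<1$. There exist $C$ and $N_0$, depending only on these four numbers, with the following property. Let $N\geq N_0$ and $\min(L,K)\geq\alpha N$. Let $\mathrm F_N$ obey an LRF of order $d$ whose roots $\lambda$ satisfy $\big|\ln|\lambda|\big|\leq\tau/N$. Then for every noise with $0<\rho\leq\rho_0$
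\begin{gather}
\label{eq:upper}
\err_N\leq\|\widetilde\bH-\bH\|_{\max}\leq C\,\frac{|\delta|\,\|\bE\|}N\ \Phi_{\kappa(\rho)}(Z).
\end{gather}
\end{theorem}

\begin{remark}
1. The roots may be multiple, arbitrarily close to each other, and dependent on $N$. The constant does not depend on the ratio $\sigma_1(\bH)/\sigma_d(\bH)$.\\
2. If $\varepsilon=|\delta|\|\bE\|/\sigma_d(\bH)<1/2$, then $\rho\leq\varepsilon/(1-\varepsilon)<1$.\\
3. If $Z\geq1$ and $\rho\ln Z\leq1$, then $\Phi_{\kappa(\rho)}(Z)\asymp1+\ln Z$. The power growth starts when $\rho\ln Z$ becomes large.
\end{remark}

\section{Precise order of the worst error}
\label{sect:lower}

Fix an infinite signal and window lengths $L=L(N)$ with $\min(L,K)\geq\alpha N$. Let ${\cal E}_N(\bar\rho,\bar Z)$ be the supremum of $\err_N$ over all noises $\mathrm E_N$ such that $\rho\leq\bar\rho$ and $Z\leq\bar Z$, with $\delta=1$. A real signal is called {\it oscillating} if $x_n=\sum_{k=1}^dc_k\lambda_k^n$, where $c_k\neq0$ and the $\lambda_k$ are distinct points of the unit circle.

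\begin{theorem}
\label{th:lower}
Let $\rho_0<1$.\\
1. For every oscillating signal there are constants $c$ and $C$, depending only on the signal, $\alpha$ and $\rho_0$, such that for all $\bar\rho\in(0,\rho_0]$ and all $\bar Z>0$
\[
c\,\bar\rho\,\Phi_{\kappa(\bar\rho)}(\bar Z)\leq\liminf_N{\cal E}_N(\bar\rho,\bar Z)
\leq\limsup_N{\cal E}_N(\bar\rho,\bar Z)\leq C\,\bar\rho\,\Phi_{\kappa(\bar\rho)}(\bar Z).
\]
2. Let $x_n=1$. There are $c$, $C$ and $N_0$, depending only on $\alpha$ and $\rho_0$, such that for all $N\geq N_0$ and all $\bar\rho\in(0,\rho_0]$
\[
c\,\big(N^{\kappa(\bar\rho)}-1\big)\leq{\cal E}_N(\bar\rho,\infty)\leq C\,\big(N^{\kappa(\bar\rho)}-1\big).
\]
\end{theorem}

\begin{remark}
For large $\bar Z$ the lower bound comes from a burst at one end of the series. The burst oscillates at the frequencies of the signal, and its envelope is proportional to $1/(n+2h)$ with $h\asymp N/\bar Z$. For the constant signal its trajectory matrix is a multiple of a shifted Hilbert matrix.
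\end{remark}

\section{Asymptotic reconstruction of long signals}
\label{sect:long}

We now return to the setting of \cite{Nek10}. The signal and the noise are fixed infinite series, $\delta$ is fixed, and $N\to\infty$ with $\min(L,K)\geq\alpha N$. In this section the minimal LRF of the signal has order $d$, and all its roots lie on the unit circle. Then $\sigma_d(\bH)\geq cN$ (see Remark \ref{rem:fixed}). By Lemma \ref{lem:spec}, the projectors converge whenever $\|\bE\|=o(N)$. Uniform reconstruction requires one logarithm more.

\begin{theorem}
\label{th:log}
1. If $\|\bE\|=o(N/\ln N)$, then $\err_N=O(\|\bE\|\ln N/N)\to0$ for every $\delta$.\\
2. Let $x_n=1$ and $\delta=1$. For every positive sequence $\omega_N\to\infty$ there is an infinite noise series such that $\|\bE\|=O(\omega_NN/\ln N)$ and $\limsup_N\err_N=\infty$.
\end{theorem}

For noise of bounded mean square, the answer does not require $\|\bE\|=o(N)$.

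\begin{theorem}
\label{th:crit}
Assume that $\|\mathrm E_N\|^2=O(N)$, $\delta\neq0$ and $\limsup_N\rho<1$. Then the following conditions are equivalent:\\
1. $\err_N\to0$;\\
2. $b=o(N)$;\\
3. $N^{-1}\sum_{n<N}e_n\lambda^n\to0$ for every root $\lambda$ of the signal.\\
Under these conditions $\err_N=O\big(\sqrt{b/N}\big)$.
\end{theorem}

\begin{remark}
1. Here $\|\bE\|=O(N)$. Hence $\limsup_N\rho<1$ for all sufficiently small $|\delta|$, and for all $\delta$ if $\|\bE\|=o(\sigma_d(\bH))$.\\
2. Consider a centered stationary ergodic noise with finite variance, whose spectral measure has no atoms at the roots of the signal. By the ergodic theorem, the relation $\|\mathrm E_N\|^2=O(N)$ and condition 3 hold almost surely. No mixing is needed.\\
3. Condition 3 also holds for every finite sum of harmonics whose frequencies differ from those of the signal. For such special noises the actual rate can be better than the general one; it is $O(1/N)$ in the discretized model of \cite{IN17}.
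\end{remark}

\section{Appendix 1: Proofs}

In all the proofs we absorb $\delta$ into the noise, so that $\delta=1$. We write $L_*=\min(L,K)$.

\proofof{Theorem \ref{th:toep}}
Let $\cP^-$, $\cP$ and $\cP^+$ be the spaces of vector polynomials whose $s$th components have degrees less than $n_s-1$, $n_s$ and $n_s+1$, respectively. Inner products are linear in the first argument. The Toeplitz structure means that $\langle\bG\zeta p,\zeta q\rangle=\langle\bG p,q\rangle$ for $p,q\in\cP^-$.

Several ingredients are classical. Step 1 is the usual solution of the trigonometric moment problem. Step 2 is a variant of Wielandt's inequality, and Step 3 rests on a decomposition of Christoffel--Darboux type. The passage from an angle between subspaces to a function with values in a sector goes back to Helson and Szeg\H o \cite{HS60}.

\smallskip
1. {\it Extension of the form.} Let $B$ be a positive semidefinite form on $\cP$ such that $B(\zeta p,\zeta q)=B(p,q)$ for $p,q\in\cP^-$. Pass to the quotient of $\cP$ by the null space of $B$. Multiplication by $\zeta$ induces an isometry on the image of $\cP^-$, and it extends to a unitary operator $U$ on this finite-dimensional quotient. The image of $p\in\cP$ is $\sum_sp_s(U)\xi_s$, where $\xi_s$ is the image of the $s$th constant unit vector. The spectral decomposition of $U$ now gives $B(p,q)=\int q^*\,d\nu\,p$ with a positive semidefinite $m\times m$ matrix measure $\nu$ on the circle.

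Let $\nu_1$ and $\nu_2$ be such measures for $\bG-(1-\rho)\bI$ and $(1+\rho)\bI-\bG$. For continuous vector functions put
\begin{gather*}
[f,g]_1=(1-\rho)\langle f,g\rangle+\int g^*d\nu_1f,\qquad
[f,g]_2=(1+\rho)\langle f,g\rangle-\int g^*d\nu_2f,\\
[f,g]=\frac{1+\rho}2\,[f,g]_1+\frac{1-\rho}2\,[f,g]_2 .
\end{gather*}
On $\cP$ all three Hermitian forms coincide with $\langle\bG f,g\rangle$. In each of them a scalar function can be moved from one argument to the other with conjugation.

\smallskip
2. {\it An angle estimate.} Fix $|z|<1$ and denote
\[
\beta=\frac{\zeta-z}{1-\bar z\zeta}\,,\qquad{\cal M}=(\zeta-z)\cP^-,\qquad{\cal M}'=(1-\bar z\zeta)\cP^- .
\]
Then $|\beta|=1$ and $\beta{\cal M}'={\cal M}$. Let ${\cal A}$ and ${\cal A}'$ be the orthogonal complements of ${\cal M}$ and ${\cal M}'$ in $\cP$ with respect to $[\cdot,\cdot]$. Both have dimension $m$. For $a\in{\cal A}$ and $a'\in{\cal A}'$ put $S=[a,a]+[a',a']$. We claim that
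\begin{gather}
\label{eq:angle}
2\,\big|[a,\beta a']\big|\leq(\rho+2|z|^n)\,S,\\
\label{eq:equiv}
\|a-\beta a'\|^2\asymp S\quad\mbox{if }\ |z|^n\leq1/2 .
\end{gather}

Let $a_0$ and $a_0'$ be the $L^2$ projections of $a$ and $a'$ onto $\cP\ominus{\cal M}$ and $\cP\ominus{\cal M}'$. Their $s$th components are multiples of
\[
k_s=\sum_{j<n_s}\bar z^j\zeta^j\quad\mbox{and}\quad k_s'=\frac{\zeta^{n_s}-z^{n_s}}{\zeta-z}\,.
\]
We have $\|k_s'\|=\|k_s\|$ and $\langle\beta k_s',k_s\rangle=-z^{n_s}\|k_s\|^2$. Hence, with $S_0=\|a_0\|^2+\|a_0'\|^2$ and $D_\pm=\|a_0\pm\beta a_0'\|$,
\begin{gather}
\label{eq:D}
|D_\pm^2-S_0|\leq|z|^nS_0 .
\end{gather}
Note that $D_\pm$ is the $L^2$ distance from $a\pm\beta a'$ to ${\cal M}$. The vectors $a$ and $a'$ minimize $[f,f]$ on $a+{\cal M}$ and $a'+{\cal M}'$, so
\[
(1-\rho)S_0\leq(1-\rho)\big(\|a\|^2+\|a'\|^2\big)\leq S\leq(1+\rho)S_0 .
\]
Together with \eqref{eq:D}, this proves \eqref{eq:equiv}.

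Both $a$ and $\beta a'$ are orthogonal to ${\cal M}$ in each of the three forms, and these forms are positive on ${\cal M}$. Therefore, with $Y_i=2\re[a,\beta a']_i$,
\begin{gather*}
S-Y_1=[a-\beta a',a-\beta a']_1\geq(1-\rho)D_-^2,\\
S+Y_2=[a+\beta a',a+\beta a']_2\leq[a_0+\beta a_0',a_0+\beta a_0']_2\leq(1+\rho)D_+^2 .
\end{gather*}
It follows that
\[
2\re[a,\beta a']\leq\rho S+\frac{1-\rho^2}2\,(D_+^2-D_-^2)\leq\rho S+(1+\rho)|z|^nS .
\]
Multiplying $a'$ by a unimodular constant, we obtain \eqref{eq:angle}.

\smallskip
3. {\it An analytic function.} Let ${\cal N}$ consist of all $p\in\cP^+$ such that $[p,\zeta q]=0$ for every $q\in\cP^-$. The form is positive definite on $\zeta\cP^-$, so $\dim{\cal N}=2m$. For $a\in{\cal A}$ and $a'\in{\cal A}'$ the polynomial
\begin{gather}
\label{eq:CD}
p=(1-\bar z\zeta)\,a-(\zeta-z)\,a'
\end{gather}
belongs to ${\cal N}$, because $[p,\zeta q]=[a,(\zeta-z)q]-[a',(1-\bar z\zeta)q]=0$. If $p=0$, then $a(z)=0$, so $a\in{\cal M}$ and $a=a'=0$. By comparison of dimensions, every $p\in{\cal N}$ has a unique representation \eqref{eq:CD} for each $z$.

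Fix a nonzero $p\in{\cal N}$, so that $a$, $a'$ and $S>0$ become functions of $z$. Let us show that
\[
\varphi(z)=(1-|z|^2)\big(S-2[a,\beta a']\big)
\]
is analytic in the unit disc. Put $p_z=(1+\bar z\zeta)a+(\zeta+z)a'$. Then $p_z+p\in\cP$ and $p_z-p\in\zeta\cP$. Hence $p_z-p_0\in\cP\cap\zeta\cP=\zeta\cP^-$, and the number $c_p=[p_z,p]$ does not depend on $z$. Consider the analytic function
\[
\varphi_0(z)=\Big[\frac{\zeta+z}{\zeta-z}\,p,\ p\Big].
\]
We have
\[
\re\frac{\zeta+z}{\zeta-z}=\frac{1-|z|^2}{|1-\bar z\zeta|^2}\,,\qquad
\frac p{1-\bar z\zeta}=a-\beta a',\qquad
\frac{\zeta+z}{\zeta-z}\,p+p_z=\frac{2(1-|z|^2)}{1-z\bar\zeta}\,a .
\]
These identities give
\begin{gather*}
\re\varphi_0(z)=(1-|z|^2)\,[a-\beta a',a-\beta a']=\re\varphi(z),\\
\im\big(\varphi_0(z)+c_p\big)=2(1-|z|^2)\im[a,a-\beta a']=\im\varphi(z).
\end{gather*}
Thus $\varphi=\varphi_0+i\im c_p$ is analytic.

\smallskip
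4. {\it Growth of $\varphi$.} Define $s_0$ by $4e^{-s_0}=1-\rho_0$, and let $z=e^{-s/n}$ with $\re s\geq s_0$. Then $\rho+2|z|^n\leq(1+\rho_0)/2$. By \eqref{eq:angle} and \eqref{eq:equiv}, $\re\varphi(z)>0$ and
\begin{gather}
\label{eq:sector}
|\arg\varphi(z)|\leq\pi\gamma+Ce^{-\re s},\qquad
|\varphi(z)|\asymp(1-|z|^2)\,\Big\|\frac p{1-\bar z\zeta}\Big\|^2 .
\end{gather}
For $\re v\geq0$ put $s(v)=s_0+v+\sqrt v$ and $u(v)=\ln\varphi(e^{-s(v)/n})$. The function $u$ is analytic in the right half-plane and continuous on its closure. Its imaginary part is bounded, and
\[
|\im u(iy)|\leq\pi\gamma+C\exp\big(-\sqrt{|y|/2}\big),\qquad y\in\mathbb R .
\]
For real $1\leq v\leq v'$, the conjugate Poisson formula yields
\[
\re u(v')-\re u(v)\leq\frac1\pi\int_{\mathbb R}|\im u(iy)|\Big(\frac{|y|}{v^2+y^2}-\frac{|y|}{v'^2+y^2}\Big)dy
\leq2\gamma\ln\frac{v'}v+C .
\]
The function $s(v)$ maps $[1,\infty)$ onto $[s_1,\infty)$, where $s_1=s_0+2$, and $s(v)\asymp v$ there. Put $z_t=e^{-s_1t}$, which corresponds to $s=s_1nt$. We obtain
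\[
|\varphi(z_{t'})|\leq C(t'/t)^{2\gamma}|\varphi(z_t)|,\qquad1/n\leq t\leq t'\leq2 .
\]
Since $1-z_t^2\asymp t$ and $|1-z_t\zeta|\asymp\max(t,|1-\zeta|)$, the second relation in \eqref{eq:sector} turns this into
\begin{gather}
\label{eq:pdecay}
\Big\|\frac p{\max(t',|1-\zeta|)}\Big\|\leq C(t/t')^{1/2-\gamma}\,\Big\|\frac p{\max(t,|1-\zeta|)}\Big\|,\qquad p\in{\cal N}.
\end{gather}

\smallskip
5. {\it Conclusion.} Write $(1-\zeta)w=p+r$ with $p\in{\cal N}$ and $r\in\zeta\cP^-$. For $q\in\cP^-$,
\[
[r,\zeta q]=[w,\zeta q]-[w,q]=\langle\bG w,(\zeta-1)q\rangle=\langle\nabla\bG w,q\rangle .
\]
Hence $\|r\|\leq\|\nabla\bG w\|/(1-\rho)$. The quantity $T_t(w)$ differs from $\|p/\max(t,|1-\zeta|)\|$ by at most $\|r\|/t$, and similarly for $t'$. So \eqref{eq:toep} follows from \eqref{eq:pdecay}.

\proofof{Lemma \ref{lem:spec}}
Consider the Hermitian matrices
\[
\bA=\begin{pmatrix}{\bf0}&\bH\\\bH^*&{\bf0}\end{pmatrix},\qquad
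\bM=\begin{pmatrix}{\bf0}&\bE\\\bE^*&{\bf0}\end{pmatrix},
\]
and form $\widetilde\bA$ from $\widetilde\bH$ in the same way. Let $\Pi$ and $\widetilde\Pi$ be the orthogonal projectors onto the ranges of $\bA$ and $\widetilde\bA$. Then $\|\bM\Pi\|=b$. Moreover, $\widetilde\bA=\sum_{l=1}^{2d}\mu_lw_lw_l^*$, where the $w_l$ are orthonormal eigenvectors of $\bA+\bM$ and $|\mu_l|\geq\sigma=\sigma_d(\bH+\bE)$. Put
\begin{gather}
\label{eq:yl}
\bG_l=\bI-\bM/\mu_l,\qquad y_l=\bG_lw_l=\bA w_l/\mu_l,\qquad\bA'=\sum_l\mu_ly_ly_l^* .
\end{gather}
The vector $y_l$ lies in the range of $\Pi$, and $\|y_l\|\leq2$. Since $\bM w_l=\bG_l^{-1}\bM y_l$,
\begin{gather}
\label{eq:wl}
\|\bM w_l\|\leq Cb,\qquad\|w_l-y_l\|\leq Cb/|\mu_l|,\qquad\|\widetilde\bA-\bA'\|\leq Cb .
\end{gather}
The two projectors have equal ranks, so $\|\widetilde\Pi-\Pi\|=\|(\bI-\Pi)\widetilde\Pi\|\leq Cb/\sigma$. This proves the second inequality. The first one follows from the identity
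\[
\widetilde\bA-\bA=\bM\widetilde\Pi+\Pi\bM(\bI-\widetilde\Pi)-\Pi(\bI-\widetilde\Pi)(\bA+\bM-\widetilde\bA),
\]
because $\|\bA+\bM-\widetilde\bA\|\leq\sigma$.

\proofof{Theorem \ref{th:upper}}
The condition $\rho<1$ implies that ${\rm rank}\,\bH=d$. Therefore the complex spans of the columns and of the rows of $\bH$ consist of all solutions of the LRF of lengths $L$ and $K$. By Lemma \ref{lem:spec} we may assume that $b>0$.

Reverse the order of the columns in all $L\times K$ matrices and use the notation of the previous proof. Now each $\bG_l$ satisfies the assumptions of Theorem \ref{th:toep} with $m=2$ and $n=L_*$. Put $\gamma=\kappa(\rho)/2$. The main point is the inequality
\begin{gather}
\label{eq:entry}
\|\bM w_l\|_{\max}\leq C\,\|\bE\|\,\Phi_\gamma(Z)/\sqrt N .
\end{gather}

\smallskip
1. {\it Reduction to a slowly varying vector.} By Lemma \ref{lem:struct}, $\sqrt N\,y_l$ is a sum of at most $2d$ vectors $y$ from the range of $\Pi$ of the following form. One block of $y$ is zero, and the other has entries $\omega^jg_j$, where
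\[
|\omega|=1,\qquad|g_j|\leq C,\qquad|g_{j+1}-g_j|\leq C/N .
\]
Reversal of a block preserves this form. It suffices to show that $w=\bG_l^{-1}y$ satisfies $\|\bM w\|_{\max}\leq C\|\bE\|\Phi_\gamma(Z)$. As in \eqref{eq:wl},
\begin{gather}
\label{eq:w}
\|\bM w\|\leq Cb\sqrt N,\qquad\|w-y\|\leq C\eta\sqrt N .
\end{gather}
Multiply the $j$th coordinate in both blocks by $\omega^{-j}$. This unitary change replaces $e_n$ by $\omega^{K-1-n}e_n$. It preserves the Toeplitz structure, the moduli of all entries, and the norms $\|\bE\|$ and $\|\mathrm E_N\|$. We may thus assume that $\omega=1$, the noise now being complex. Then $|(1-\zeta)y(\zeta)|\leq C$, and so
\begin{gather}
\label{eq:y}
T_t(y)\leq Ct^{-1/2},\qquad\|\nabla y\|\leq CN^{-1/2}.
\end{gather}

\smallskip
2. {\it Choice of a scale.} Put
\[
k_0=\eta^2N\max(1,Z^{-1/2}),\qquad k=\lceil\alpha k_0/2\rceil .
\]
Since $k_0=N\max(\eta^2,\eta/\sqrt R)\leq N$, we have $k\leq\lceil L_*/2\rceil$. By \eqref{eq:w} and \eqref{eq:y}, $T_{1/k}(w)+k\|\nabla y\|\leq C\sqrt k$. Theorem \ref{th:toep} gives
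\begin{gather}
\label{eq:tail}
T_t(w)\leq C\sqrt k\,(kt)^{\gamma-1/2},\qquad1/k\leq t\leq2 .
\end{gather}

\smallskip
3. {\it One entry of $\bM w$.} Every entry is the first or the last of some $k$ consecutive entries of its block. By \eqref{eq:w}, the modulus of their average is at most
\[
Cb\sqrt{N/k}\leq C\|\bE\|\min(1,Z^{1/4}).
\]
If $k=1$, nothing more is needed. Otherwise $k\leq k_0$, and it remains to estimate the difference between the entry and this average.

Let $\Lambda(g)=\sum_{n<N}e_n\widehat g(n)$, where $\widehat g(n)$ are the Fourier coefficients of $g$. Denote the blocks of $w$ by $w^{(1)}$ and $w^{(2)}$. The $i$th entry of the first block of $\bM w$ is $\Lambda(g)$ with $g=\zeta^{i+K-1}w^{(2)}(1/\zeta)$. The $j$th entry of the second block has the same form, with $g=\zeta^{K-1-j}w^{(1)}(\zeta)$ and the conjugate noise. In both cases the difference in question equals $\Lambda(g_1)$, where
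\[
g_1=g\cdot\Big(1-\frac1k\sum_{r=0}^{k-1}\zeta^{\pm r}\Big)
\]
is a polynomial of degree less than $N$, and $|g_1|\leq2\min(1,k|1-\zeta|)\,|g|$. Also,
\[
k\|\mathrm E_N\|^2/\|\bE\|^2\leq k_0R/N=\max(Z,\sqrt Z).
\]
If $Z\leq1$, then $|\Lambda(g_1)|\leq2\|\mathrm E_N\|\,T_{1/k}(w)\leq C\|\bE\|Z^{1/4}$. If $Z>1$, then \eqref{eq:tail} allows us to apply Lemma \ref{lem:func} to a constant multiple of $g_1$, and $|\Lambda(g_1)|\leq C\|\bE\|\Phi_\gamma(Z)$. This proves \eqref{eq:entry}.

\smallskip
4. {\it Conclusion.} By Lemma \ref{lem:struct}, unit vectors in the range of $\Pi$ have entries at most $C/\sqrt N$ in modulus. We have $\bA'-\bA=\Pi(\bA'-\bA)\Pi$, and $\|\bA'-\bA\|\leq Cb$ by Lemma \ref{lem:spec} and \eqref{eq:wl}. Since $\eta\leq\min(1,\sqrt Z)$,
\[
\|\bA'-\bA\|_{\max}\leq Cb/N\leq C\|\bE\|\,\Phi_\gamma(Z)/N .
\]
Next, $w_l=y_l+\bM w_l/\mu_l$, so \eqref{eq:yl} and \eqref{eq:entry} give
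\[
\|\widetilde\bA-\bA'\|_{\max}\leq C\,\frac{\|\bE\|}N\,\big(\Phi_\gamma(Z)+\rho\,\Phi_\gamma^2(Z)\big).
\]
Finally, $\rho\leq\pi\gamma$, and $(Z^\gamma-1)^2\leq Z^{2\gamma}-1$ for $Z\geq1$. Hence $\Phi_\gamma+\rho\,\Phi_\gamma^2\leq C\Phi_{2\gamma}$ for all $Z$, and \eqref{eq:upper} follows.

\proofof{Theorem \ref{th:lower}}
For an oscillating signal, $\rho\leq\bar\rho$ implies $\|\bE\|\leq\bar\rho\|\bH\|/(1-\bar\rho)\leq C\bar\rho N$. Also, $\kappa(\bar\rho)\asymp\bar\rho$ and $Z\leq2N$. Thus both upper bounds follow from Theorem \ref{th:upper}. We turn to the lower bounds.

\smallskip
1. {\it Constant signal and nonnegative noise.} Let ${\bf J}$ be the $L\times K$ matrix of ones, and let $\bF$ be the trajectory matrix of a nonnegative series $f_n$. The matrix ${\bf J}+\bF$ has the leading singular value $\sigma\geq\sqrt{LK}$, with positive unit singular vectors $u$ and $v$. They satisfy
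\begin{gather}
\label{eq:uv}
u=a{\bf1}+\bF v/\sigma,\qquad v=a'{\bf1}+\bF^{\rm T}u/\sigma,
\end{gather}
where ${\bf1}$ is a vector of ones, $a=\sum_jv_j/\sigma\leq L^{-1/2}$ and $a'=\sum_iu_i/\sigma\leq K^{-1/2}$. Moreover, $\sigma aa'=1-u^{\rm T}\bF v/\sigma$. If $\|\bF\|\leq\rho_0\sigma$, it follows that $\sigma\asymp N$ and $a\asymp a'\asymp N^{-1/2}$. The entries of the error matrix are
\begin{gather}
\label{eq:Delta}
\Delta_{ij}=\sigma u_iv_j-1=\big(1-u^{\rm T}\bF v/\sigma\big)\,\frac{u_i}a\,\frac{v_j}{a'}-1 .
\end{gather}

\smallskip
2. {\it The Hilbert matrix.} Let $0<r\leq\rho_0$ and $\gamma=\kappa(r)/2$. For an integer $1\leq h\leq L_*$ take
\[
f_n=\frac t{\pi(n+2h)}\,.
\]
By Hilbert's inequality \cite[ch.\ IX]{HLP}, $\|\bF\|\leq t$. As $t$ runs from $0$ to $\infty$, the ratio $t/\sigma$ varies continuously from $0$ to a limit that is at least $1$. Choose $t$ so that $t=r\sigma$. With $X=1+L_*/h$, we claim that
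\begin{gather}
\label{eq:hilb}
\Delta_{ij}\geq c\,\big((X/2)^{\kappa(r)}-1\big)-r\qquad\mbox{for }\ i,j<h .
\end{gather}

We use the classical identity
\[
\int_0^\infty\frac{y^{-\theta}\,dy}{\pi(x+y)}=\frac{x^{-\theta}}{\sin\pi\theta}\,,\qquad0<\theta<1 .
\]
The function $\psi(x)=\max(0,x^{-\gamma}-x^{-1/2})$ vanishes on $(0,1]$. Since $r=\sin\pi\gamma<1$, the identity shows that $r\int_0^\infty\psi(y)\,dy/(\pi(x+y))\geq\psi(x)$. The values $y>X$ contribute at most $rX^{-\gamma}/(\pi\gamma)\leq X^{-\gamma}$ to the left-hand side.

For $0\leq i<L_*$, let $\psi_i$ be the mean of $\psi$ over $[1+i/h,\,1+(i+1)/h]$. If $x$ and $y$ lie in the $i$th and $j$th of these intervals, then $h(x+y)\geq i+j+2h$. Therefore the vector $\Psi=(\psi_i)$ and the $L_*\times L_*$ matrix ${\bf C}=\{1/(\pi(i+j+2h))\}$ satisfy, entrywise,
\[
(\bI-r{\bf C})\Psi\leq X^{-\gamma}{\bf1}.
\]
By \eqref{eq:uv}, the vector $\xi$ with entries $\min(u_i,v_i)/\min(a,a')$ satisfies $(\bI-r{\bf C})\xi\geq{\bf1}$. The matrix $(\bI-r{\bf C})^{-1}$ has nonnegative entries, so $\xi\geq X^\gamma\Psi$.

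We substitute this into \eqref{eq:uv}. For $i<h$ and $y$ in the $j$th interval, $i+j+2h\leq3hy$. Also, $\psi(y)\geq cy^{-\gamma}$ for $y\geq2$, and $r\geq2\gamma$. Hence
\[
\frac{u_i}a-1\geq c\,rX^\gamma\int_1^X\frac{\psi(y)}y\,dy\geq c\,\big((X/2)^\gamma-1\big).
\]
The same holds for $v_j/a'$ with $j<h$. Since $u^{\rm T}\bF v/\sigma\leq r$, formula \eqref{eq:Delta} gives \eqref{eq:hilb}.

Suppose now that $X/2\geq c_1Y$, where $c_1\in(0,1]$ is a constant and $Y\geq Y_0$ with $Y_0$ large. Then $X/2\geq\sqrt Y$ as well. Writing $\kappa=\kappa(r)$, we get
\[
(X/2)^\kappa-1\geq c_1Y^\kappa(1-Y^{-\kappa/2})\geq c_1(Y^\kappa-1)/2 .
\]
Since $Y^\kappa-1\geq(2/\pi)\,r\ln Y_0$, the term $-r$ in \eqref{eq:hilb} can be absorbed. Thus
\begin{gather}
\label{eq:hilb2}
\Delta_{ij}\geq c\,(Y^\kappa-1)\geq c\,r\,\Phi_\kappa(Y)\qquad\mbox{for }\ i,j<h .
\end{gather}
Take $h=1$, $r=\bar\rho$ and $Y=N$. As $\widetilde x_0-x_0=\Delta_{00}$, this proves the second assertion of the theorem.

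For later use we note that $\sum_nf_n^2\leq t^2/h$, and that the $h\times h$ corner of $\bF$ gives $\|\bF\|\geq t/(4\pi)$.

\smallskip
3. {\it A rectangular burst.} Let $\bar Z\leq1$, let $\varepsilon$ be a small constant, and let $N$ be large. Put $h=\lfloor\varepsilon\bar Z^{1/2}N\rfloor$. Take $f_n=\varepsilon\bar\rho\bar Z^{-1/4}$ for $n<2h$ and $f_n=0$ otherwise. The row and column sums of $\bF$ are at most $2hf_0\leq\rho_0\sigma/2$. Then \eqref{eq:uv} shows that $u_i,v_j\leq CN^{-1/2}$, whence $u^{\rm T}\bF v/\sigma\leq Cf_0h^2/N^2$. It also shows that $u_i/a\geq1+cf_0h/N$ for $i<h$, and that $v_j\geq a'$. Since $h/N\leq\varepsilon$, for small $\varepsilon$ we get
\begin{gather}
\label{eq:box}
\Delta_{ij}\geq cf_0h/N\geq c\,\varepsilon^2\bar\rho\,\bar Z^{1/4}\qquad\mbox{for }\ i,j<h .
\end{gather}

\smallskip
4. {\it Passage to an oscillating signal.} By scaling we may assume that $|c_1|=\min_k|c_k|=1$. Let $f_n$ be one of the two series above, with $h\asymp N$. In this step the implied constants may depend on $r$, $\bar\rho$ and $\bar Z$. The series $f_n$ is nonincreasing and $f_0=O(1)$. Choose a nonreal unimodular $\lambda_0$ that is not a root of the signal, and consider the real noise
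\[
e_n=f_n\sum_{k=1}^d\frac{c_k}{|c_k|}\,\lambda_k^n+s\,(\lambda_0^n+\bar\lambda_0^n).
\]
Here $s=0$ for the series of Step 2, and $s=\varepsilon\bar\rho$ for the series of Step 3. Put $\nu=\max(\|\bF\|,s\sqrt{LK})$. Then $\nu\asymp N$, and $\nu\leq\rho_0\sigma$ if $\varepsilon$ is small. We shall prove that
\begin{gather}
\label{eq:transfer}
\|\bE\|=\nu+o(N),\qquad\rho\leq\nu/\sigma+o(1),\qquad\err_N\geq\min_{i,j<h}\Delta_{ij}-o(1).
\end{gather}

Write $\bH+\bE=\sum_{k=1}^{d+2}\bB_k$. For $k\leq d$, $\bB_k$ is the trajectory matrix of $(c_k/|c_k|)\lambda_k^n(|c_k|+f_n)$. The last two terms correspond to $s\lambda_0^n$ and $s\bar\lambda_0^n$. For $k\neq l$, summation by parts shows that the entries of $\bB_k^*\bB_l$ and $\bB_k\bB_l^*$ are $O(1)$. So their norms are $O(N)$. The same is true for the $d+2$ frequency components of $\bE$.

We use the Cotlar--Stein inequality (see \cite[ch.\ VII]{Stein93}):
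\[
\Big\|\sum_k{\bf R}_k\Big\|\leq\max_k\sum_l\max\big(\|{\bf R}_k^*{\bf R}_l\|,\|{\bf R}_k{\bf R}_l^*\|\big)^{1/2}.
\]
It gives $\|\bE\|\leq\nu+o(N)$. The opposite inequality follows by applying $\bE$ to a leading singular vector of its largest component.

For $k\leq d$, let $\bB_k^\circ=\sigma^{(k)}U_kV_k^*$ be the leading SVD term of $\bB_k$. It is obtained by modulation from the leading term of $|c_k|{\bf J}+\bF$. In particular, $\sigma^{(k)}\geq\sigma$ and $\|\bB_k-\bB_k^\circ\|\leq\|\bF\|$. Put $\bH^\circ=\sum_{k\leq d}\bB_k^\circ$ and $\bE^\circ=\bH+\bE-\bH^\circ$. The bounds on the products show that the systems $\{U_k\}$ and $\{V_k\}$ are orthonormal up to $O(1/N)$. Since
\[
\bB_k-\bB_k^\circ=(\bI-U_kU_k^*)\bB_k=\bB_k(\bI-V_kV_k^*),
\]
they also give
\[
\|\bE^\circ V_k\|=O(1),\qquad\|U_k^*\bE^\circ\|=O(1),\qquad\|\bE^\circ\|\leq\nu+o(N).
\]
Consequently $\sigma_d(\bH+\bE)\geq\sigma-O(1)$, which is the second relation in \eqref{eq:transfer}. Lemma \ref{lem:spec}, applied to $\bH^\circ$ and $\bE^\circ$, now yields $\|\widetilde\bH-\bH^\circ\|=O(1)$.

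Consider the sum
\[
\sum_{n<h}(n+1)\,\bar\lambda_1^n\,(\widetilde x_n-x_n)=\sum_{i+j<h}\bar\lambda_1^{i+j}\,(\widetilde\bH-\bH)_{ij}.
\]
The matrix $\widetilde\bH-\bH^\circ$ has rank at most $2d$, so it contributes $O(h)$. The leading singular vectors of $|c_k|{\bf J}+\bF$ are positive and nonincreasing, with entries $O(N^{-1/2})$. By summation by parts, the terms of $\bH^\circ-\bH$ with $k\neq1$ also contribute $O(h)$. The term with $k=1$ contributes $c_1\sum_{i+j<h}\Delta_{ij}$, where $c_1$ is the first coefficient of the signal. Dividing by $h(h+1)/2$ completes the proof of \eqref{eq:transfer}.

\smallskip
5. {\it Choice of parameters.} First let $\bar Z\geq Z_0$, where $Z_0$ is a large constant. Use Step 2 with $r<\bar\rho$ and $h=\lceil C_1N/\bar Z\rceil$. For large $N$ we have $\rho\leq\bar\rho$, and $Z\leq R\leq CN/h\leq\bar Z$ if $C_1$ is large enough. Apply \eqref{eq:transfer} and \eqref{eq:hilb2} with $Y=\bar Z$, and then let $r\uparrow\bar\rho$. This gives the required lower bound.

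Now let $\bar Z\leq1$ and use Step 3. For large $N$, we have $\|\bE\|\asymp\varepsilon\bar\rho N$ and $\|\mathrm E_N\|^2\leq C\varepsilon^2\bar\rho^2N$, so $R\leq C$. Unit vectors in the row and column spaces of $\bH$ have entries at most $CN^{-1/2}$, and the harmonic contributes $O(1)$ to $b$. Hence
\[
b\leq Cf_0h^{3/2}N^{-1/2}+O(1)\leq C\varepsilon^{5/2}\bar\rho\,\bar Z^{1/2}N .
\]
Thus $\rho\leq C\varepsilon\bar\rho\leq\bar\rho$ and $Z\leq C\varepsilon^3\bar Z\leq\bar Z$ for small $\varepsilon$. The lower bound follows from \eqref{eq:box} and \eqref{eq:transfer}. The remaining case $1<\bar Z<Z_0$ follows from the case $\bar Z=1$ by monotonicity.

\proofof{Theorem \ref{th:log}}
1. Here $\rho\ln N\to0$. Hence $\Phi_{\kappa(\rho)}(Z)\leq\Phi_{\kappa(\rho)}(2N)\leq C\ln N$, and Theorem \ref{th:upper} applies.

\smallskip\noindent
2. We choose numbers $A_k\geq1$ and an increasing sequence $N_k\geq3$ by induction. Put $r_k=A_k/\ln N_k$; the choice below ensures that $r_k\leq1/4$. Let $t_k$ be the number $t$ from Step 2 of the previous proof for $N=N_k$, $h=1$ and $r=r_k$. Then $t_k\leq r_kN_k$. Define
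\[
e_n^{(k)}=\frac{t_k}{\pi(N_k+1-n)}\quad(n\neq N_k+1),\qquad e^{(k)}_{N_k+1}=0 .
\]
The first $N_k$ terms of this series form the noise of Step 2 in reverse order. By \eqref{eq:hilb}, this noise alone produces, for $N=N_k$, an error of at least $c\exp(2A_k/\pi)-C$ at the last point.

The doubly infinite matrix $\{1/(\pi(i-j))\}$ with zero diagonal has norm $1$. Therefore the trajectory matrix $\bE^{(k)}$ has norm at most $t_k$ for every $N$. If $N\leq N_k/2$, its entries are at most $r_k$. Thus
\[
\|\bE^{(k)}\|\leq2r_k\min(N,N_k)\leq2A_kN/\ln N,\qquad N\geq3 .
\]
Put $\theta_k=1+t_1+\ldots+t_{k-1}$, and choose $A_k$ with $\exp(2A_k/\pi)\geq k\theta_k$. Then take $N_k$ so large that $r_k\leq1/4$, $8\theta_k\leq\alpha N_k$, $2r_kN_{k-1}\leq2^{-k}$ (if $k>1$), and
\[
\|\bE^{(k)}\|\leq2^{-k}\omega_NN/\ln N\qquad\mbox{for all }N\geq3 .
\]
The last condition holds automatically when $\omega_N\geq2^{k+1}A_k$. For the finitely many other $N$ it holds once $r_k$ is small.

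The series $e_n=\sum_ke_n^{(k)}$ converges for each $n$, and $\|\bE\|\leq\omega_NN/\ln N$. For $N=N_k$ we have $\|\bE-\bE^{(k)}\|\leq\theta_k$. Apply Lemma \ref{lem:spec} to ${\bf J}+\bE$, taking the leading SVD term of ${\bf J}+\bE^{(k)}$ as the signal matrix. In this application $\rho\leq1/2$ and $b\leq\theta_k$. So the other terms of the noise change $\widetilde\bH$ by at most $C\theta_k$. We conclude that $\err_{N_k}\geq(ck-C)\theta_k\to\infty$.

\proofof{Theorem \ref{th:crit}}
$2\Rightarrow1$. We have
\[
\frac{\|\bE\|}N\,Z^{1/4}=\Big(\frac{\|\mathrm E_N\|}{\sqrt N}\cdot\frac bN\Big)^{1/2}\leq C\sqrt{b/N}.
\]
For those $N$ with $Z\leq1$, Theorem \ref{th:upper} gives $\err_N\leq C\sqrt{b/N}$. Along those $N$ with $Z>1$, the same display shows that $\|\bE\|=o(N)$, and hence $\rho\to0$. Eventually $\kappa(\rho)\leq1/4$ and $\Phi_{\kappa(\rho)}(Z)\leq4Z^{1/4}$, so the same bound holds.

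\smallskip\noindent
$1\Rightarrow2$. Put ${\bf D}=\widetilde\bH-\bH$. The truncated SVD is a best approximation in the Frobenius norm, so $\|\bE-{\bf D}\|_F\leq\|\bE\|_F$. Since $\bE$ is constant on antidiagonals,
\[
\|{\bf D}\|_F^2\leq2\sum_{i,j}{\bf D}_{ij}\,e_{i+j}\leq2N\,\err_N\sum_{n<N}|e_n|=o(N^2).
\]
Now $\widetilde\bP\bE=\widetilde\bP{\bf D}$ and $(\bI-\widetilde\bP)\bH=-(\bI-\widetilde\bP){\bf D}$. The second identity gives $\|\widetilde\bP-\bP\|\leq\|{\bf D}\|/\sigma_d(\bH)\to0$. As $\|\bE\|=O(N)$, the first one then gives $\|\bP\bE\|=o(N)$. The norm $\|\bE{\bf Q}\|$ is treated by transposition.

\smallskip\noindent
$2\Rightarrow3$. Fix a root $\lambda$ and put $S_m=\sum_{n<m}e_n\lambda^n$. The vector $(\lambda^j)_{j<K}$ lies in the complex span of the rows of $\bH$. Hence
\[
\sum_{i<L}|S_{i+K}-S_i|^2\leq b^2K=o(N^3).
\]
Also, $|S_{m+k}-S_m|\leq C\sqrt{kN}$ for $m+k\leq N$. Let $\varepsilon>0$ be small. If one of the numbers $|S_{i+K}-S_i|$ exceeds $\varepsilon N$, then at least $c\varepsilon^2N$ of them exceed $\varepsilon N/2$. This is impossible for large $N$. Taking $i=L-1$, we get $S_N-S_{L-1}=o(N)$. The same argument for the columns gives $S_L=o(N)$. Since $S_L-S_{L-1}=O(\sqrt N)$, it follows that $S_N=o(N)$.

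\smallskip\noindent
$3\Rightarrow2$. We have $\max_{m\leq N}|S_m|=o(N)$. By summation by parts, for each fixed $s\geq0$,
\[
\max_{i<L}\Big|\sum_{j<K}e_{i+j}\,(j/N)^s\lambda^j\Big|=o(N).
\]
Remark \ref{rem:fixed} now gives $\|\bE{\bf Q}\|=o(N)$. In the same way $\|\bP\bE\|=o(N)$.

\section{Appendix 2. Undamped signals and Hankel functionals}

\subsection{Solutions of linear recurrent formulas}

\begin{lemma}
\label{lem:struct}
Fix $d$, $\alpha$ and $\tau$. There exist $C$ and $N_0$ with the following property. Let $N\geq N_0$ and $\alpha N\leq n\leq N$. Consider an LRF of order $d$ whose roots satisfy $\big|\ln|\lambda|\big|\leq\tau/N$. Then every complex solution $y=(y_0,\ldots,y_{n-1})$ is a sum of at most $d$ solutions of the form $(\omega^jg_j)$, where
\[
|\omega|=1,\qquad|g_j|\leq C\|y\|N^{-1/2},\qquad|g_{j+1}-g_j|\leq C\|y\|N^{-3/2}.
\]
\end{lemma}

\begin{proof}
If the assertion fails, there is a sequence of examples with $N\to\infty$ in which the best constant tends to infinity. Pass to a subsequence such that $n/N$ converges and, for each pair of roots, $N|\lambda-\lambda'|$ either stays bounded or tends to infinity. Boundedness divides the roots into classes.

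Consider a class of $q$ roots, counted with multiplicity. Write them as $\omega\exp(\theta_k/N)$, where $|\omega|=1$ and the $\theta_k$ are bounded. We may assume that the $\theta_k$ converge. Let $g_1,\ldots,g_q$ be the solutions of $\prod_k(d/dx-\theta_k)\,g=0$ whose initial data at $0$ are the coordinate vectors. These functions converge in $C^1[0,1]$, and their limits are linearly independent on every subinterval. The sequences $\omega^jg_s(j/N)$ solve the LRF.

All classes together give $d$ solutions. Consider their Gram matrix on $0\leq j<n$, divided by $N$. Each block that corresponds to one class converges to a positive definite matrix. By summation by parts, the other entries are $O(1/(N|\omega-\omega'|))$ and tend to zero. So these solutions form a basis, and the coefficients of $y$ in it are $O(\|y\|N^{-1/2})$. This contradicts the choice of the sequence.
\end{proof}

\begin{remark}
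\label{rem:fixed}
Consider a fixed signal with roots on the unit circle. Take the vectors $N^{-1/2}\big((j/N)^s\lambda^j\big)_{j<n}$, where $s$ is less than the multiplicity of the root $\lambda$. The same computation shows that, for large $N$, the eigenvalues of their Gram matrix lie between two positive constants. Furthermore, $\bH={\bf V}_L\Gamma{\bf V}_K^{\rm T}$, where ${\bf V}_n$ has the columns $(j^s\lambda^j)_{j<n}$ and $\Gamma$ is a fixed nonsingular matrix. Hence $\sigma_d(\bH)\geq cN$.
\end{remark}

\subsection{The functional generated by the noise}

Let the noise be complex and $\Lambda(g)=\sum_{0\leq n<N}e_n\widehat g(n)$. For $k\geq1$ divide the circle into the sets
\[
I_0=\{k|1-\zeta|<2\},\qquad I_j=\{2^j\leq k|1-\zeta|<2^{j+1}\},\quad j\geq1 .
\]

\begin{lemma}
\label{lem:func}
Let $L_*\geq\max(2,\alpha N)$, $0<\gamma\leq\gamma_0<1/2$ and $Z\geq\max(1,k\|\mathrm E_N\|^2/\|\bE\|^2)$. Let $g$ be a polynomial of degree less than $N$ such that
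\[
\|g\|_{L^2(I_j)}\leq\sqrt k\,2^{j(\gamma-1/2)},\qquad j\geq0 .
\]
Then $|\Lambda(g)|\leq C\|\bE\|\,\Phi_\gamma(Z)$ with $C=C(\alpha,\gamma_0)$.
\end{lemma}

\begin{proof}
We treat the corners and the middle of $\bE$ separately, following the idea of Rochberg \cite{Roch87} for truncated Toeplitz operators. Put $m=\lfloor L_*/2\rfloor$ and
\[
e_{n,l}=e_n\max(0,1-|n-l|/m),\qquad\Lambda_l(f)=\sum_{0\leq n<N}e_{n,l}\,\widehat f(n).
\]
Then $\Lambda=m^{-1}\sum_l\Lambda_l$, with at most $N+2m\leq Cm$ nonzero terms. So it suffices to bound each $\Lambda_l(g)$. Reversing the series and the coefficients of $g$ if necessary, we may assume that $l\leq N-m$. Let us show that
\begin{gather}
\label{eq:H1}
|\Lambda_l(f)|\leq\|\bE\|\,\|f\|_{L^1}
\end{gather}
for every $f$ in the Hardy space $H^1$.

If $l\geq m-1$, then $\{e_{l-m+1+i+j}\}_{0\leq i,j<m}$ is a submatrix of $\bE$. Therefore
\[
\Big|\sum_ne_{n,l}\,\zeta^n\Big|=\frac1m\,\Big|\sum_{0\leq i,j<m}e_{l-m+1+i+j}\,\zeta^{i+j}\Big|\leq\|\bE\|,
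\]
and \eqref{eq:H1} follows.

If $l<m-1$, the infinite matrix $\{e_{i+j,l}\}$, extended by zeros, vanishes outside its $L\times K$ corner. This corner is the average of the matrices $\{\zeta^{i+j-l}e_{i+j}\}$ against the Fej\'er kernel, so its norm is at most $\|\bE\|$. Write $f=f_1f_2$ with $f_1,f_2\in H^2$ and $\|f_1\|\,\|f_2\|=\|f\|_{L^1}$. Then $\Lambda_l(f)=\sum_{i,j}e_{i+j,l}\widehat f_1(i)\widehat f_2(j)$, and \eqref{eq:H1} follows again.

Now put $t=Z/k$ and $\chi=t/(t+1-\zeta)$. This function is analytic in the closed disc. On the circle, $|\chi|\leq\min(1,t/|1-\zeta|)$ and $|1-\chi|\leq\min(1,|1-\zeta|/t)$. The measure of $I_j$ is at most $C2^j/k$. Hence
\begin{gather*}
\|g\chi\|_{L^1}\leq C\sum_{j\geq0}2^{j\gamma}\min(1,Z2^{-j})\leq C\,\Phi_\gamma(Z),\\
\|g(1-\chi)\|\leq C\sqrt k\sum_{j\geq0}2^{j(\gamma-1/2)}\min(1,2^j/Z)\leq C\sqrt k\,Z^{\gamma-1/2}.
\end{gather*}
By \eqref{eq:H1} and the Cauchy--Schwarz inequality,
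\[
|\Lambda_l(g)|\leq\|\bE\|\,\|g\chi\|_{L^1}+\|\mathrm E_N\|\,\|g(1-\chi)\|\leq C\|\bE\|\big(\Phi_\gamma(Z)+Z^\gamma\big).
\]
It remains to note that $Z^\gamma\leq\Phi_\gamma(Z)$.
\end{proof}

\end{document}
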